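# Learning without Time-Scale Separation: Convergence and Complexity of Population-Based Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Population-Based Training (PBT) tunes hyperparameters by selecting among partially trained models that inherit their weights. Its continuum theory describes infinite populations trained to equilibrium between selections. We analyse the algorithm itself, with finitely many agents and any amount of training per generation. For Boltzmann selection, we prove that PBT finds stationary points of the bilevel objective with a population and a running time that are polynomial in the number of hyperparameters, the accuracy and the relaxation time of training. The bounds contain no dependence on the number of weights. Larger populations reach global maximisers of non-concave objectives. At fixed selection pressure, the quantity that PBT maximises is a principal eigenvalue, which can rank hyperparameters differently from the equilibrium fitness. We then determine the population threshold. For gradient descent with condition number $\kappa$ and $K$ steps per generation, $NK\asymp\kappa$ is sufficient and, up to logarithms, necessary for $N$ agents to succeed in polynomial time. Truncation selection, the rule common in practice, can need $\exp(c\sqrt\kappa/K)$ gradient steps on problems that Boltzmann selection solves in polynomial time.

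## 1. Introduction

Population-Based Training (Jaderberg et al., 2017) runs several networks in parallel. At regular intervals the better ones are copied, weights included, and the hyperparameters of the copies are perturbed. The natural target is the bilevel problem
$$
\max_h\ \Phi(h),\qquad \Phi(h)=\text{expected validation score of a model fully trained with } h .
$$
PBT never evaluates $\Phi$. It compares partially trained models, whose weights were shaped by the hyperparameters of their ancestors. Such comparisons suffer from short-horizon bias (Wu et al., 2018), and PBT is known to behave greedily in experiments (Dalibard and Jaderberg, 2021; Doulazmi et al., 2025; Chebykin et al., 2025). This raises three questions: what does PBT optimise, how many agents does it need, and how long does it take?

The closest work is by Borghi, Im and Pareschi (2026). They prove a large-population limit on finite time intervals and formally derive an averaged equation for infinitely fast training. For that equation, they show that the population mean approaches a unique optimum when the selection pressure is large enough for the given horizon. They leave open finite populations, training out of equilibrium, multimodal objectives and rank-based selection. The regret bound of Parker-Holder et al. (2020) concerns a bandit variant of PBT and measures immediate improvements.

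More is known for genetic algorithms without a training step. Kinetic and semiclassical analyses apply in the mean-field limit (Borghi and Pareschi, 2025; Borghi, 2026; Neto et al., 2026). Time-uniform particle approximations exist for Feynman–Kac flows, but their constants depend on mixing properties that deteriorate in high dimension and for small mutations (Del Moral and Guionnet, 2001; Del Moral, 2004). Finite populations have been studied on discrete spaces (Cerf, 1998; Corus et al., 2018) and through small-mutation expansions (Whitelam, 2026). Gradient-based methods solve bilevel problems in a single loop (Hong et al., 2023), but they use derivatives that PBT does not have. To our knowledge, there is no previous guarantee that PBT solves the bilevel problem with finitely many agents and finite training intervals.

Our contributions are the following.

- **Finite-population convergence (Theorems 2 and 4).** We give non-asymptotic bounds on the gradient and on the global optimality gap. They hold for every population size and horizon, and do not deteriorate as either grows.

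- **Polynomial complexity for the bilevel problem (Theorem 8).** Suppose that training relaxes in $T$ generations and that there are $d$ hyperparameters. For deterministic training, $O(Td\,\delta^{-3/2})$ agents and $O(Td^2\delta^{-3})$ generations give $\mathbb E|\nabla\Phi|^2\le\delta$. Stochastic training costs a further polynomial factor. A single gradient step per generation is enough.

- **The effective fitness out of equilibrium (Theorem 10).** At any fixed selection pressure, PBT maximises the principal eigenvalue of a tilted training operator. This can favour slow training even when the equilibrium does not depend on the hyperparameter.

- **Population threshold and failure of truncation (Theorems 13 and 14).** The linear dependence of the population on the relaxation time is optimal up to logarithms, however selection and mutation are tuned. Truncation selection can be exponentially slower than Boltzmann selection.

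The convergence proof uses no mean-field approximation. We weight each agent by its reproductive value and use the fact that selection raises mean fitness in proportion to its variance. Both ideas go back to Fisher (1930). The weights solve a multiplicative Poisson equation (Kontoyiannis and Meyn, 2003), and similar correctors appear in stochastic approximation (Benveniste et al., 1990) and particle filtering (Whiteley and Lee, 2014). The new ingredient is a truncated variance that mutation raises in proportion to $|\nabla\Phi|^2$ and that selection can lower only by raising the mean fitness. Together, the two quantities form a Lyapunov function for every sufficiently large population.

Section 2 describes the algorithm, and Section 3 states the convergence theorems for an abstract effective fitness. Section 4 identifies this fitness from properties of the training dynamics. Section 5 contains the lower bounds, and Section 6 discusses what remains open. The longer proofs are in the appendices.

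## 2. Modelling population-based training

### 2.1 The algorithm

An agent is a pair $x=(\theta,h)$. The hyperparameters $h$ lie in $\mathbb R^d$. The training state $\theta$ lies in a measurable space $\Theta$ and may include optimiser variables and evaluation noise. One generation of training is a Markov kernel $P_h(\theta,d\theta')$, jointly measurable in $(\theta,h)$. The fitness is a measurable function $\mathcal F(\theta,h)$.

**Algorithm 1 (PBT with Boltzmann selection).** Fix a selection pressure $\alpha>0$, a mutation strength $\sigma>0$ and initial agents $(\theta_0^i,h_0^i)_{i\le N}$. Given generation $t$, do the following independently for each $i\le N$.

1. Select a parent $j$ with probability proportional to $\exp(\alpha\mathcal F(\theta_t^j,h_t^j))$.
2. Mutate: $h_{t+1}^i=h_t^j+\sigma\xi$, with $\xi\sim\mathcal N(0,I_d)$.
3. Train: $\theta_{t+1}^i\sim P_{h_{t+1}^i}(\theta_t^j,\cdot)$.

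This is the algorithm of Borghi, Im and Pareschi (2026) with replacement probability one, as in their illustrative experiments. We write $m_t$ for the empirical measure of generation $t$. The output $\hat h$ is the hyperparameter of an agent chosen uniformly from generations $0,\dots,n-1$, so that
$$
\mathbb E f(\hat h)=\frac1n\sum_{t<n}\mathbb E\,m_t(f).
$$

### 2.2 Effective fitness

The observed fitness contains a lasting contribution from $h$ and a transient contribution from the inherited weights. The next assumption separates the two. We verify it in three regimes in Section 4.

**Assumption 1.** There are a function $\Psi:\mathbb R^d\to\mathbb R$, a measurable function $V:\Theta\times\mathbb R^d\to\mathbb R$ and constants $T\ge1$, $\eta\ge0$ with the following properties.

1. $\Psi^\star:=\sup\Psi<\infty$, $|\nabla\Psi|\le1$, and $\nabla\Psi$ is $1$-Lipschitz.
2. $|\mathcal F-\Psi+V|\le T$, $|\nabla_hV|\le T$, and $\nabla_hV$ is $T$-Lipschitz in $h$.
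3. For all $(\theta,h)$,
$$
\left|\frac1\alpha\log\int e^{\alpha(\mathcal F+V)(\theta',h)}P_h(\theta,d\theta')-V(\theta,h)-\Psi(h)\right|\le\eta .
$$

We call $\Psi$ an *effective fitness*. The corrector $V$ is the total future advantage of starting from the weights $\theta$. Neither function is available to the algorithm. The constants $1$ in the first item are a normalisation, since replacing $(\mathcal F,\alpha)$ by $(\mathcal F/L,L\alpha)$ leaves Algorithm 1 unchanged.

## 3. Convergence of the finite population

Fix $B\ge1$ with $\alpha T\le B$. The constants $c,C>0$ in this section depend only on $B$. Set
$$
q:=\frac{\sigma^2}{\alpha},\qquad b:=\eta+\frac1{\alpha N},\qquad \Delta:=\Psi^\star-m_0(\Psi).
$$

### 3.1 Stationary points

**Theorem 2.** *Under Assumption 1, for all $N,n\ge1$, all $\sigma>0$ and every initial population,*
$$
\mathbb E|\nabla\Psi(\hat h)|^2\le C\,\big(b+q^{1/3}\big)\left(d+\frac{b^2}{q}+\frac{\Delta}{\alpha qn}\right).
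$$

The proof is in Appendix B.

**Corollary 3.** *There are $c,C$ such that, for $\delta\in(0,1]$ and $q=(c\delta/d)^3$, we have $\mathbb E|\nabla\Psi(\hat h)|^2\le\delta$ whenever*
$$
\eta\le\frac{\delta^{3/2}}{Cd},\qquad \alpha N\ge\frac{Cd}{\delta^{3/2}},\qquad \alpha n\ge\frac{C\Delta d^2}{\delta^3}.
$$

*Proof.* Take $c\le1$, and then $C$ large in terms of $c$. The conditions give $b\le\sqrt{dq}\le q^{1/3}$ and $\Delta/(\alpha qn)\le d$. The bound of Theorem 2 is then at most a constant times $dq^{1/3}=c\delta$, and we choose $c$ small. ∎

### 3.2 Global maximisers

Suppose that the set $\mathcal M$ of maximisers of $\Psi$ is non-empty. Define
$$
\mathcal M_R:=\{h:\operatorname{dist}(h,\mathcal M)\le R\},\qquad \operatorname{gap}(h):=(\Psi^\star-\Psi(h))\wedge1 .
$$

**Theorem 4.** *Under Assumption 1, for all $N,n\ge1$, $\sigma>0$ and $R\ge1$,*
$$
\mathbb E\operatorname{gap}(\hat h)\le C\left(\eta+d\sqrt q+\frac{e^{3R^2/\sqrt q}}{\alpha N}+\frac{R^2}{\alpha\sqrt q\,n}+\mathbb P(\hat h\notin\mathcal M_R)\right).
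$$

The proof is in Appendix C. If $\Psi$ is periodic, the last term vanishes for large $R$. For confining objectives it is controlled by Theorem 2.

**Corollary 5.** *Suppose in addition that $|\nabla\Psi|\ge c_0>0$ outside $\mathcal M_R$. If $q\le1$, $\eta\le\sqrt q$, $\alpha N\ge q^{-1/2}e^{3R^2/\sqrt q}$ and $\alpha n\ge(R^2+\Delta)/q$, then*
$$
\mathbb E\operatorname{gap}(\hat h)\le C(1+c_0^{-2})\,d\,q^{1/3}.
$$

*Proof.* The first four terms in Theorem 4 are $O(d\sqrt q)$. Since $b\le2\sqrt q$, Theorem 2 and Markov's inequality bound the last term by $Cc_0^{-2}dq^{1/3}$. ∎

The objective may have any number of local and global maximisers in $\mathcal M_R$. The initial population need not be near any of them, and the parameters do not depend on the horizon.

**Remark 6.** When $\Theta$ is a single point, we can take $\Psi=\mathcal F$, $V=0$, $T=1$ and $\eta=0$. Corollary 3 with $\alpha=1$ then shows that the classical selection–mutation genetic algorithm finds stationary points with a population linear in the dimension.

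## 4. Identification of the effective fitness

### 4.1 Weak selection solves the bilevel problem

Let $u_k(\theta,h):=\int\mathcal F(\theta',h)P_h^k(\theta,d\theta')$ be the expected learning curve when $h$ is held fixed.

**Assumption 7.** The functions $u_k$ are $C^2$ in $h$ and converge to a $C^2$ function $\Phi(h)$ that satisfies Assumption 1(1). For some $T\ge1$,
$$
\sum_{k\ge0}\ \sup_{\theta,h}\big\|\nabla_h^j(u_k-\Phi)\big\|\le T,\qquad j=0,1,2 .
$$

Thus $T$ bounds the area between the learning curve and its limit, and measures the relaxation time in generations. Let $u:=\sum_{k\ge0}(u_k-\Phi)$. Let $s$ be such that, under each law $P_h(\theta,\cdot)$, the variable $u(\cdot,h)$ lies almost surely in an interval of length $s$. We can always take $s=2T$, and we can take $s=0$ for deterministic training.

**Theorem 8.** *Under Assumption 7, Assumption 1 holds for every $\alpha>0$ with $\Psi=\Phi$ and $\eta=\alpha s^2/8$. Consequently, there are universal constants $c,C$ with the following property. For $\delta\in(0,1]$, set*
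$$
T_\delta:=T+Cs^2d\,\delta^{-3/2},\qquad \alpha=1/T_\delta,\qquad \sigma^2=\alpha(c\delta/d)^3 .
$$
*Then $\mathbb E|\nabla\Phi(\hat h)|^2\le\delta$ whenever*
$$
N\ge C\,T_\delta\,d\,\delta^{-3/2}\qquad\text{and}\qquad n\ge C\,T_\delta\,\Delta\,d^2\delta^{-3}.
$$
*Corollary 5 also applies to $\Phi$, with $B=1$, whenever $\alpha T\le1$ and $\alpha s^2\le8\sqrt q$.*

*Proof.* Take $V=\sum_{k\ge1}(u_k-\Phi)$. Then $\mathcal F-\Phi+V=u$, which gives Assumption 1(2). Since $P_hu=V$, Jensen's inequality and Hoeffding's lemma give
$$
0\le\frac1\alpha\log\int e^{\alpha u(\theta',h)}P_h(\theta,d\theta')-V(\theta,h)\le\frac{\alpha s^2}8 .
$$
This is Assumption 1(3). Now apply Corollaries 3 and 5 with $B=1$. ∎

The mechanism is that weak selection keeps lineages alive long enough for the delayed effect of a mutation to appear. Assumption 7 covers strongly convex training, the standard setting of bilevel optimisation, with no concavity assumption on $\Phi$.

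**Proposition 9.** *Let $\Theta\subset\mathbb R^{d_\theta}$ be a compact convex body. Suppose that a generation consists of $K\ge1$ steps $\theta\mapsto\theta-\gamma\nabla_\theta\mathcal L(\theta,h)$, with i.i.d. random losses $\mathcal L$, and that each step maps $\Theta$ into itself. Assume that $\lambda I\preceq\nabla_\theta^2\mathcal L\preceq\gamma^{-1}I$ with $\lambda>0$, and that $\mathcal F$ is bounded above. Assume also that $\mathcal F$ and $\gamma\nabla_\theta\mathcal L$ are $C^3$, with derivatives of orders one to three bounded by $L_0$ in operator norm.*

*Then Assumption 7 holds after $\mathcal F$ is divided by a constant. This constant and $T$ are bounded by a polynomial in $1/(\gamma\lambda)$, $L_0$ and $\operatorname{diam}\Theta$, independently of $d_\theta$ and $K$. For a deterministic loss, $\Phi(h)=\mathcal F(\theta^\star(h),h)$, where $\theta^\star(h)$ minimises $\mathcal L(\cdot,h)$.*

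The proof is in Appendix D.

### 4.2 Fixed selection pressure

When $\alpha$ is not small, selection also exploits the fluctuations of training. For the training chain $(\theta_j)$ with $h$ fixed, define
$$
\Psi_\alpha(h):=\lim_{k\to\infty}\frac1{\alpha k}\log\mathbb E\exp\Big(\alpha\sum_{j=1}^k\mathcal F(\theta_j,h)\Big).
$$
In the setting below, $e^{\alpha\Psi_\alpha(h)}$ is the principal eigenvalue of the operator $f\mapsto P_h(e^{\alpha\mathcal F}f)$.

**Theorem 10.** *Suppose that $P_h(\theta,d\theta')=p(\theta,\theta',h)\,\mathfrak m(d\theta')$, where $\mathfrak m$ is a probability measure and $\log p$ is bounded. Let $\mathcal F$ be bounded above, with $\sup_h\operatorname{osc}_\theta\mathcal F<\infty$. Let $\log p$ and $\mathcal F$ be $C^2$ in $h$, with bounded first and second derivatives.*

*Then, for every $\alpha>0$, the limit $\Psi_\alpha$ exists, and Assumption 1 holds after normalisation with $\Psi=\Psi_\alpha$ and $\eta=0$. Suppose further that $\Psi_\alpha$ attains its maximum and that $|\nabla\Psi_\alpha|$ is bounded away from zero outside some $\mathcal M_R$. Then, for every $\delta>0$ and every sufficiently small $\sigma$, we have $\mathbb E\operatorname{gap}(\hat h)\le\delta$ for all sufficiently large $N$ and $n$.*

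The proof is in Appendix D. The hypotheses on $p$ hold, for example, for any number of gradient steps on a torus with non-degenerate Gaussian noise and coefficients with bounded derivatives. The loss need not be convex. In this regime, $B$ may depend on the dimension of $\Theta$.

**Remark 11 (Fast training).** Let $\mu_h^\infty$ be the training equilibrium. Borghi, Im and Pareschi (2026) propose the effective fitness $\overline{\mathcal F}(h)=\alpha^{-1}\log\mu_h^\infty(e^{\alpha\mathcal F})$. Suppose that it satisfies Assumption 1(1), that $\operatorname{osc}_\theta\mathcal F\le T$, and that every $P_h(\theta,\cdot)$ is within total variation distance $\varepsilon$ of $\mu_h^\infty$. Then Assumption 1 holds with
$$
\Psi=\overline{\mathcal F},\qquad V=0,\qquad \eta=\varepsilon(e^{\alpha T}-1)/\alpha .
$$
Theorems 2 and 4 therefore justify their prediction for the finite algorithm when training is fast.

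**Remark 12 (A bias towards slow training).** At finite training speed, $\Psi_\alpha$ and $\overline{\mathcal F}$ can disagree. Let $\Theta=\{-1,1\}$ and $\mathcal F=\theta$, and let training flip $\theta$ with probability $p=p(h)\in[p_0,1/2]$, where $p_0>0$. Both $\Phi$ and $\overline{\mathcal F}$ are constant, whereas
$$
e^{\alpha\Psi_\alpha}=(1-p)\cosh\alpha+\sqrt{(1-p)^2\sinh^2\alpha+p^2}
$$
is strictly decreasing in $p$. PBT selects the slowest training because it preserves lucky weights. This is consistent with the learning-rate collapse reported by Doulazmi et al. (2025).

## 5. Lower bounds

We use the tridiagonal quadratic of Nesterov (2004). Let $g:\mathbb R^d\to[-1,1]$ be $C^2$, with first and second derivatives bounded by $1$. For an integer $D\ge1$ and $y\in[-1,1]^D$, define
$$
\mathcal L_g(y,h)=\frac18\sum_{j=1}^D(y_j-y_{j-1})^2,\qquad y_0:=g(h).
$$
The condition number is $\kappa\asymp D^2$, and the minimiser is $y_j\equiv g(h)$.

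To add training noise, we include further weights $z\in[-1,1]^k$ with loss $\frac12\sum_jc_jz_j^2$, where $c_j\in[1/2,1]$. In each generation, each agent draws one variable $U$ uniformly from $[-1/2,1/2]$ and uses the stochastic gradient $(c_jz_j-U)_j$. It then takes $K$ steps of size one in $\theta=(y,z)$. The fitness is linear:
$$
\mathcal F=y_D+\beta\cdot z,\qquad |\beta|_1\le1 .
$$
All agents start from $\theta=0$, with arbitrary hyperparameters.

We check in Appendix E that Assumption 7 holds with
$$
\Phi=g,\qquad T\le C(1+\kappa/K),\qquad s\le2 .
$$
Consider in particular $d=1$ and $g=\pm\sin$. By Theorem 8 and Corollary 5, Algorithm 1 reaches any fixed accuracy in the gap with
$$
N=O(1+\kappa/K),\qquad n=O(1+\kappa/K). \tag{1}
$$

### 5.1 The population threshold

The population forgets a mutation once its lineages have coalesced, as in Kingman (1982) and Jacob et al. (2015). Effects that arrive later are shared by all agents, so selection cannot see them.

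**Theorem 13.** *Take $k=1$ and $c_1=\beta=1$. In Algorithm 1, allow the parents to be drawn independently from any probability vector that depends only on the differences between the fitness values. For every $g$ and $\sigma$, the law of $(h_t^i)_{t\le n,\,i\le N}$ is within total variation distance*
$$
5nN\exp\big(-D/\sqrt{8NK}\big)
$$
*of a law that does not depend on $g$.*

This includes Boltzmann selection at every pressure and all rank-based sampling weights. The gaps for $g=\sin$ and $g=-\sin$ sum to at least $1$ at every point. Hence, if the distance above is at most $1/4$, the expected gap is at least $1/4$ for one of the two signs. Doing better on both problems requires
$$
NK\ge\frac{D^2}{8\log^2(20nN)} .
$$
This matches (1) up to logarithms when $n$ and $N$ are polynomial in $\kappa$. The relevant resource is the product $NK$: additional agents can replace additional training between selections.

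### 5.2 Truncation selection

In the rule of Jaderberg et al. (2017), the worst fifth of the population is replaced by copies of agents drawn independently and uniformly from the best fifth. Only the copies mutate, and then all agents train. We take $N$ divisible by $5$ and break ties by index.

**Theorem 14.** *For every $D$, $K$ and $\varepsilon\in(0,1]$, there are $k$, $(c_j)$ and $\beta$ with $|\beta|_1\le\varepsilon$ such that the following holds. Under truncation selection, for every $g$, $\sigma$, $N$ and $n$, the law of $(h_t^i)_{t\le n,\,i\le N}$ is within total variation distance*
$$
2nN\exp\big(-D/(24K)\big)
$$
*of a law that does not depend on $g$.*

Truncation therefore needs $nN\ge\frac18e^{D/(24K)}$ to achieve an expected gap below $1/4$ for both $g=\pm\sin$. For bounded $K$, this is $e^{c\sqrt\kappa}$ gradient steps, while Boltzmann selection needs $O(\kappa^2)$ on the same problems by (1).

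The construction is a worst case. An arbitrarily small inherited fluctuation controls the ranking and makes the lineages coalesce in $O(\log N)$ generations. Mallein et al. (2025) study a related effect in which strong selection rewards luck. Theorems 13 and 14 are proved in Appendix E.

## 6. Conclusion and outlook

PBT can solve the bilevel problem without an infinite population and without training to equilibrium. In the worst case, what it needs is a population whose lineages survive for the relaxation time of training. Boltzmann selection with pressure of order $1/T$ achieves this with the optimal dependence on $T$, up to logarithms. Truncation selection can require an exponentially larger budget.

Several questions remain open. Our upper bounds concern time averages for synchronous, unprojected updates, and we do not treat the last generation or asynchronous replacement. We do not claim optimal exponents in $d$ and $\delta$, and the total cost is higher than that of methods with direct access to $\Phi$ (Nesterov and Spokoiny, 2017). The guarantee of global optimality uses a population that is exponential in the dimension and the inverse accuracy. Finally, it would be useful to find natural classes of training dynamics on which truncation selection is efficient.

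## Appendix A. Notation

We write $\mu(f)=\int f\,d\mu$ and regard functions of $h$ as functions of $x=(\theta,h)$. Total variation distance is the largest difference between the probabilities of an event. The symbol $\mathbb E_t$ denotes expectation given generations $0,\dots,t$, and $\mathbb E_\xi$ integrates only the mutation.

In Appendices B and C, the constants $c,C>0$ depend only on $B$ and may change from line to line. Note that $\alpha\le B$, since $T\ge1$. We set
$$
\Lambda:=\alpha\Psi,\qquad \Lambda^\star:=\alpha\Psi^\star,\qquad \zeta:=\alpha\eta+\frac1N+d\sigma^2=\alpha(b+dq),\qquad \Gamma:=\alpha d\sigma^2+\zeta^2 .
$$
The lemmas assume that $\zeta$ is below a small constant depending on $B$. The expectations in them are finite because $\Psi$ is Lipschitz, the population is finite and the mutations are Gaussian.

## Appendix B. Proof of Theorem 2: stationary points

### B.1 Preliminaries

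Define the reproductive value $\psi:=e^{\alpha(\mathcal F-\Psi+V)}\in[e^{-B},e^B]$ and the weighted population
$$
\mu_t(f):=\frac{m_t(\psi f)}{m_t(\psi)} .
$$
For $f\ge0$, the integrals $\mu_t(f)$ and $m_t(f)$ are comparable up to the factor $A:=e^{2B}$.

Fix $t$ and write $\mu=\mu_t$. Given the past, the next agents are i.i.d. with some law $\pi$. Define
$$
\nu(f):=\frac{\pi(\psi f)}{\pi(\psi)},\qquad \mu^+(f):=\frac{\mu(e^\Lambda f)}{\mu(e^\Lambda)},
$$
and
$$
\omega(x,\xi):=e^{-\alpha V(\theta,h)}\int\psi(\theta',h+\sigma\xi)\,P_{h+\sigma\xi}(\theta,d\theta').
$$
Since $e^{\alpha\mathcal F}=\psi e^{\Lambda-\alpha V}$, every function $f$ of $h$ satisfies
$$
\nu(f)=\frac{\mathbb E[\omega(X,\xi)f(h+\sigma\xi)]}{\mathbb E\,\omega(X,\xi)}, \tag{2}
$$
where $X=(\theta,h)\sim\mu^+$ is independent of $\xi$. Assumption 1(3) gives
$$
\big|\log\omega(x,\xi)-\alpha V(\theta,h+\sigma\xi)+\alpha V(\theta,h)\big|\le\alpha\eta . \tag{3}
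$$
One generation thus splits into three steps: selection by $\Lambda$ takes $\mu$ to $\mu^+$, a slightly reweighted mutation takes $\mu^+$ to $\nu$, and sampling takes $\nu$ to $\mu_{t+1}$.

Let $Y:=\Lambda(h+\sigma\xi)-\Lambda(h)$. By Assumption 1(1),
$$
|Y|\le\alpha\sigma|\xi|,\qquad |Y-\sigma\nabla\Lambda(h)\cdot\xi|\le\tfrac12\alpha\sigma^2|\xi|^2 . \tag{4}
$$

**Lemma 15 (Mutation).** *Uniformly in $x$,*
$$
|\mathbb E_\xi\omega-1|\le C\zeta,\qquad |\mathbb E_\xi[\omega Y]|\le C\Gamma,\qquad \mathbb E_\xi[\omega|Y|]\le C\alpha\sigma\sqrt d .
$$
*Moreover, $\omega\ge c$ when $|\xi|\le4\sqrt d$.*

*Proof.* Put $a=\alpha\nabla_hV(x)$, so that $|a|\le B$. By (3),
$$
|\log\omega|\le B\sigma|\xi|+\zeta,\qquad |\log\omega-\sigma a\cdot\xi|\le\tfrac12B\sigma^2|\xi|^2+\zeta .
$$
Since $d\sigma^2\le\zeta\le1$, the first bound gives the last assertion and also $\mathbb E_\xi e^{4|\log\omega|}\le C$. Using $|e^z-1-z|\le z^2e^{|z|}/2$ and Hölder's inequality, we obtain
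$$
\omega=1+\sigma a\cdot\xi+\rho,\qquad (\mathbb E_\xi\rho^2)^{1/2}\le C\zeta .
$$
The first and third estimates follow. For the second, (4) gives
$$
|\mathbb E_\xi[\omega Y]|\le\tfrac12\alpha d\sigma^2+B\alpha\sigma^2\sqrt d+C\zeta\alpha\sigma\sqrt d\le C\Gamma .\qquad∎
$$

**Lemma 16 (Sampling).** *Let $f$ be integrable, let $k\ge0$ be a function of two agents, and let $\epsilon\le w\le2$ with $\epsilon>0$. Then*

1. $|\mathbb E_t\mu_{t+1}(f)-\nu(f)|\le CN^{-1}\nu(|f-\nu(f)|)$;
2. $\mathbb E_t\,\mu_{t+1}^{\otimes2}(k)\ge(1-C/N)\,\nu^{\otimes2}(k)$;
3. $\mathbb E_t\log\mu_{t+1}(w)\ge\log\nu(w)-C/(N\epsilon^2)$.

*Proof.* Let $X^i$ be the new agents. Set $\psi_i=\psi(X^i)/\pi(\psi)\in[1/A,A]$ and $S=N^{-1}\sum_i\psi_i$, so that $\mathbb E_tS=1$.

For (1), we may assume $\nu(f)=0$. By symmetry, $\mathbb E_t\mu_{t+1}(f)=\mathbb E_t[\psi_1f(X^1)/S]$. Let $S'$ be $S$ with $\psi_1$ replaced by $1$. Independence gives $\mathbb E_t[\psi_1f(X^1)/S']=0$, and $|1/S-1/S'|\le A^3/N$.

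For (2), discard the diagonal terms. For $i\ne j$, Jensen's inequality gives $\mathbb E_t[S^{-2}\mid X^i,X^j]\ge(1+2A/N)^{-2}$. Sum over the $N(N-1)$ pairs.

For (3), write $\mu_{t+1}(w)=\nu(w)Z/S$, where $Z=N^{-1}\sum_i\psi_iw(X^i)/\nu(w)$. Then $\mathbb E_tZ=1$, $Z\ge\epsilon/(2A)$ and $\operatorname{Var}_tZ\le2A/(N\epsilon)$. Now use $\log Z\ge(Z-1)-(Z-1)^2/Z$ and $\mathbb E_t\log S\le0$. ∎

### B.2 Evolution of the mean fitness

For $s\in[0,1]$, let $\mu^s$ be the probability measure proportional to $e^{s\Lambda}\mu$. The gain from selection is
$$
J:=\mu^+(\Lambda)-\mu(\Lambda)=\int_0^1\operatorname{Var}_{\mu^s}(\Lambda)\,ds .
$$
By Jensen's inequality,
$$
\mathrm{KL}(\mu^+|\mu)=\mu^+(\Lambda)-\log\mu(e^\Lambda)\le J . \tag{5}
$$

**Lemma 17.** $\ \mathbb E_t\mu_{t+1}(\Lambda)-\mu_t(\Lambda)\ge J/2-C\Gamma$.

*Proof.* Put $\ell=\mu^+(\Lambda)$, $M=\mu^+(|\Lambda-\ell|)$ and $f=d\mu^+/d\mu$. The inequality $f\log(1/f)\le1-f$ and Pinsker's inequality give
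$$
\mu^+\big((\log f)_-\big)\le\mu\big((1-f)_+\big)\le\sqrt{J/2}.
$$
Since $\Lambda-\ell=\log f-\mathrm{KL}(\mu^+|\mu)$, it follows from (5) that $M\le2J+\sqrt{2J}$.

By (2) and Lemma 15,
$$
|\nu(\Lambda)-\ell|=\frac{\big|\mathbb E[(\omega-1)(\Lambda(h)-\ell)]+\mathbb E[\omega Y]\big|}{\mathbb E\omega}\le C(\zeta M+\Gamma),
$$
and
$$
\nu(|\Lambda-\nu(\Lambda)|)\le2\nu(|\Lambda-\ell|)\le C(M+\alpha\sigma\sqrt d).
$$
Lemma 16(1) now gives $\mathbb E_t\mu_{t+1}(\Lambda)\ge\ell-C(\zeta M+\Gamma)$. For small $\zeta$, Young's inequality yields $C\zeta M\le J/2+C'\zeta^2$. As $\ell=\mu_t(\Lambda)+J$, the lemma follows. ∎

### B.3 Evolution of the diversity

Let $r$ satisfy
$$
\zeta\le r\le1,\qquad \alpha^2\sigma^2\le r^3 . \tag{6}
$$
Let $\chi$ be the even convex function with $\chi(z)=z^2/2$ for $|z|\le r$ and $\chi(z)=r|z|-r^2/2$ otherwise. Define the truncated variance
$$
W(\mu):=\iint\chi\big(\Lambda(x)-\Lambda(\tilde x)\big)\,\mu(dx)\,\mu(d\tilde x).
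$$

**Lemma 18.** $\ \mathbb E_tW(\mu_{t+1})-W(\mu_t)\ge c\,\alpha^2\sigma^2\mu_t(|\nabla\Psi|^2)-Cr(J+\Gamma)$.

*Proof. Selection.* The function $k_s(z)=\mu^s(\chi(z-\Lambda))$ is $r$-Lipschitz. Therefore
$$
\Big|\frac d{ds}W(\mu^s)\Big|=2\big|\operatorname{Cov}_{\mu^s}(\Lambda,k_s(\Lambda))\big|\le2r\operatorname{Var}_{\mu^s}(\Lambda).
$$
Hence $|W(\mu^+)-W(\mu^s)|\le2rJ$ for all $s$. We also have $W(\mu^s)\le\operatorname{Var}_{\mu^s}(\Lambda)$. Taking $s=0$, and then averaging over $s$, gives
$$
W(\mu^+)\ge W(\mu)-2rJ,\qquad W(\mu^+)\le3J . \tag{7}
$$

*Mutation.* Take two independent copies of $(X,\xi)$ from (2), and mark the second with a tilde. Put $Z=\Lambda(h)-\Lambda(\tilde h)$ and $Z'=Y-\tilde Y$. By (2), Lemma 15 and Lemma 16(2),
$$
\mathbb E_tW(\mu_{t+1})\ge(1-C\zeta)\,\mathbb E[\omega\tilde\omega\,\chi(Z+Z')]. \tag{8}
$$
Write $\chi(Z+Z')=\chi(Z)+\chi'(Z)Z'+Q$, where $Q\ge0$ by convexity. Conditioning on $(X,\tilde X)$ and using Lemma 15 and $|\chi'|\le r$, we get
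$$
\mathbb E[\omega\tilde\omega\chi(Z)]\ge(1-C\zeta)W(\mu^+),\qquad \big|\mathbb E[\omega\tilde\omega\chi'(Z)Z']\big|\le Cr\Gamma . \tag{9}
$$

It remains to bound the contribution of $Q$ from below. Fix $(X,\tilde X)$ with $|Z|\le r/2$. Then $Q\ge\frac12\min(|Z'|^2,r^2/4)$. Consider the event
$$
|\xi|,|\tilde\xi|\le4\sqrt d,\qquad \big|\nabla\Lambda(h)\cdot\xi-\nabla\Lambda(\tilde h)\cdot\tilde\xi\big|\ge\tfrac12|\nabla\Lambda(h)| .
$$
The first condition fails with probability at most $1/8$. The second holds with probability at least $3/5$, because the Gaussian variable in it has standard deviation at least $|\nabla\Lambda(h)|$. So the event has probability at least $2/5$.

On this event $\omega\tilde\omega\ge c$, and (4) gives
$$
|Z'|^2\ge\tfrac18\alpha^2\sigma^2|\nabla\Psi(h)|^2-256\,\alpha^2\sigma^4d^2 .
$$
The same lower bound holds for $r^2/4$, by (6). Next, Markov's inequality and (7) give $\mathbb P(|Z|>r/2)\le24J/r^2$. Since $|\nabla\Psi|\le1$,
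$$
\mathbb E[\omega\tilde\omega Q]\ge c\,\alpha^2\sigma^2\mu^+(|\nabla\Psi|^2)-C\frac{\alpha^2\sigma^2}{r^2}J-C\alpha^2\sigma^4d^2 . \tag{10}
$$
By (6), $\alpha^2\sigma^2/r^2\le r$ and $\alpha^2\sigma^4d^2\le\alpha\zeta\Gamma\le Br\Gamma$.

*Conclusion.* The squared Hellinger distance is at most the relative entropy. Thus (5) gives $\mu(f)\le2\mu^+(f)+2J$ for $0\le f\le1$. Apply this to $f=|\nabla\Psi|^2$, note that $\alpha^2\sigma^2\le r$, and combine (7)–(10). ∎

### B.4 The Lyapunov function

The left-hand side of Theorem 2 is at most $1$. By enlarging $C$, we may therefore assume that $b+dq^{1/3}$ is below a small constant depending on $B$. Then $dq\le q^{1/3}$, and
$$
r:=\alpha(b+q^{1/3})
$$
is small and satisfies (6). In particular $\zeta$ is small. Moreover, $\Gamma\le3\alpha^2(dq+b^2)$.

Define
$$
\mathcal E_t:=C_1r\,\mu_t(\Lambda^\star-\Lambda)-W(\mu_t).
$$
Since $\chi(z)\le r|z|$, we have $W(\mu)\le2r\mu(\Lambda^\star-\Lambda)$. Hence $\mathcal E_t\ge0$ when $C_1\ge2$. Choose $C_1$ large enough that the term $J/2$ in Lemma 17 cancels the loss $CrJ$ in Lemma 18. Then
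$$
\mathbb E_t\mathcal E_{t+1}-\mathcal E_t\le-c\,\alpha^2\sigma^2\,m_t(|\nabla\Psi|^2)+Cr\Gamma .
$$
Sum over $t<n$ and use $\mathcal E_0\le Cr\alpha\Delta$ and $\alpha^2\sigma^2=\alpha^3q$. We obtain
$$
\mathbb E|\nabla\Psi(\hat h)|^2\le\frac{Cr}{\alpha^3q}\Big(\Gamma+\frac{\alpha\Delta}n\Big)\le C(b+q^{1/3})\Big(d+\frac{b^2}q+\frac\Delta{\alpha qn}\Big).\qquad∎
$$

## Appendix C. Proof of Theorem 4: global maximisers

Since the gap is at most $1$, we may assume that $b+d\sqrt q$ is below a small constant. Then $q\le1$, $\zeta$ is small and $p:=3\alpha\sqrt q\le1$. Following the harmonic approximation of a ground state, define
$$
w(h):=\exp\Big(-\frac p{2\sigma^2}\operatorname{dist}(h,\mathcal M)^2\Big),\qquad \frac p{\sigma^2}=\frac3{\sqrt q}.
$$

*A subsolution.* We claim that
$$
\mathbb E_\xi[\omega\,w(h+\sigma\xi)]\ge w(h)\exp\big(\Lambda^\star-\Lambda(h)-pd/2-C\zeta\big). \tag{11}
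$$
Let $h^\star$ be a maximiser nearest to $h$. Put $y=h-h^\star$ and $z=py/(2\sigma)$. For positive $f$, a Gaussian change of variables and Jensen's inequality give
$$
\log\mathbb Ef(\xi)\ge\mathbb E\log f(\xi-z)-\tfrac12|z|^2,\qquad \tfrac12|z|^2=\frac{p^2|y|^2}{8\sigma^2}.
$$
We apply this with $f(\xi)=\omega(x,\xi)w(h+\sigma\xi)$. Bounding the distance to $\mathcal M$ by the distance to $h^\star$ gives
$$
\mathbb E\log\frac{w(h+\sigma\xi-\sigma z)}{w(h)}\ge\frac p{2\sigma^2}\Big(1-\big(1-\tfrac p2\big)^2\Big)|y|^2-\frac{pd}2\ge\frac{p^2|y|^2}{4\sigma^2}-\frac{pd}2 .
$$
By (3) and Assumption 1(2),
$$
\mathbb E\log\omega(x,\xi-z)\ge-\frac{Bp|y|}2-C\zeta\ge-\frac{p^2|y|^2}{16\sigma^2}-C\zeta .
$$
The quadratic terms add up to $p^2|y|^2/(16\sigma^2)=9\alpha|y|^2/16$. This is at least $\Lambda^\star-\Lambda(h)$, because $\nabla\Psi(h^\star)=0$ and $\nabla\Psi$ is $1$-Lipschitz. This proves (11).

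*Growth of the weighted mass.* By (2), (11) and Lemma 15,
$$
\nu(w)\ge\mu(w)e^{G-L},\qquad G:=\Lambda^\star-\log\mu(e^\Lambda),\qquad L:=pd/2+C\zeta .
$$
Since $\alpha\le B$, we have $G\ge\mu(1-e^{\Lambda-\Lambda^\star})\ge c\alpha\,\mu(\operatorname{gap})$.

Let $\epsilon=e^{-3R^2/(2\sqrt q)}$ and $\vartheta=\mu(w)/(\mu(w)+\epsilon)$. As $w\ge\epsilon$ on $\mathcal M_R$, we have $\vartheta\ge\mu(\mathcal M_R)/2$. Concavity of the logarithm gives
$$
\log\frac{\nu(w+\epsilon)}{\mu(w+\epsilon)}\ge\log\big(\vartheta e^{G-L}+1-\vartheta\big)\ge\vartheta G-L\ge c\alpha\big(\mu(\operatorname{gap})-\mu(\mathcal M_R^c)\big)-L .
$$

*Conclusion.* Apply Lemma 16(3) to $w+\epsilon$ and sum over $t<n$. The quantity $\log\mu_t(w+\epsilon)$ stays in $[\log\epsilon,\log2]$, an interval of length at most $CR^2/\sqrt q$. Passing from $\mu_t$ to $m_t$, we find
$$
\mathbb E\operatorname{gap}(\hat h)\le C\Big(\frac L\alpha+\frac1{\alpha N\epsilon^2}+\frac{R^2}{\alpha\sqrt q\,n}+\mathbb P(\hat h\notin\mathcal M_R)\Big).
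$$
Finally, $L/\alpha\le C(b+d\sqrt q)$, which gives the theorem. ∎

## Appendix D. Proofs for Section 4

### D.1 Proof of Proposition 9

It suffices to treat $K=1$, since a larger $K$ keeps only a subsequence of the terms in Assumption 7. Let $S$ denote one random step, and $S^k(\theta,h)$ the composition of $k$ steps. Then $\|\partial_\theta S\|\le\varrho:=1-\gamma\lambda/2$, with $\varrho\in[1/2,1)$. Below, $\Pi$ denotes a polynomial in $1/(\gamma\lambda)$, $L_0$ and $\operatorname{diam}\Theta$.

By the chain rule, each derivative $v_k$ of $S^k$ of order $j\le3$ satisfies $v_{k+1}=(\partial_\theta S)v_k+e_k$. The term $e_k$ is a polynomial in the derivatives of $S^k$ of lower order, with coefficients bounded by $L_0$. Induction on $j$ gives $\|v_k\|\le\Pi$.

If $v_k$ involves at least one differentiation in the initial weights, then so does some factor of every term in $e_k$. A second induction gives $\|v_k\|\le\Pi(1+k)^{j-1}\varrho^k$ for these derivatives. Therefore every derivative of $u_k=\mathbb E\,\mathcal F(S^k,h)$ of order at most three that involves $\theta$ is bounded by $\Pi(1+k)^2\varrho^k$.

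Now use the identity
$$
u_{k+1}(\theta,h)-u_k(\theta,h)=\mathbb E\big[u_k(S(\theta,h),h)-u_k(\theta,h)\big].
$$
Differentiate it at most twice in $h$. Each resulting term either contains a $\theta$-derivative of $u_k$, or is the difference of $\nabla_h^ju_k$ at two points of $\Theta$. All terms are therefore bounded by $\Pi(1+k)^2\varrho^k$.

It follows that $u_k$ converges, together with two $h$-derivatives, to a limit $\Phi$ that does not depend on $\theta$. The sums in Assumption 7 and the first two derivatives of $\Phi$ are bounded by $\Pi$, and $\Phi\le\sup\mathcal F$. Dividing $\mathcal F$ by $\Pi$ gives the normalisation. For a deterministic loss, $S^k$ converges to the fixed point $\theta^\star(h)$. ∎

### D.2 Proof of Theorem 10

Constants in this proof may depend on $\alpha$, $p$ and $\mathcal F$, but not on $k$, $h$ or $\theta$. Let $\ell(\theta,\theta')=\log p(\theta,\theta',h)+\alpha\mathcal F(\theta',h)$, and choose $a\ge1$ bounding its oscillation for every $h$. With $\theta_0=\theta$, define
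$$
Z_k(\theta)=\int\exp\Big(\sum_{j=1}^k\ell_j\Big)\,\mathfrak m(d\theta_1)\cdots\mathfrak m(d\theta_k),\qquad \ell_j=\ell(\theta_{j-1},\theta_j).
$$
The normalised integrand is the law of a Markov chain whose $j$-th transition is proportional to $e^{\ell(\theta,\theta')}Z_{k-j}(\theta')\,\mathfrak m(d\theta')$. Any two rows of this kernel have density ratio at least $e^{-2a}$. Each transition therefore contracts total variation by the factor $\varrho=1-e^{-2a}$.

Under this law,
$$
\nabla_h\log Z_k=\sum_j\mathbb E\nabla_h\ell_j,\qquad \nabla_h^2\log Z_k=\sum_j\mathbb E\nabla_h^2\ell_j+\sum_{i,j}\operatorname{Cov}(\nabla_h\ell_i,\nabla_h\ell_j).
$$
For $i\le j$, the covariance is $O(\varrho^{j-i})$. Hence $k^{-1}\log Z_k$ has bounded first and second derivatives.

Changing the starting point changes the $j$-th expectation by $O(\varrho^j)$, and the covariance by $O(\min(\varrho^i,\varrho^{j-i}))$. Both bounds are summable. Fix $\theta^\circ\in\Theta$ and set $v_k=\log Z_k-\log Z_k(\theta^\circ)$. Then $|v_k|\le a$, and the first two $h$-derivatives of $v_k$ are uniformly bounded.

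The ratio $Z_{k+1}(\theta)/Z_k(\theta)$ is the expectation of $Z_1(\theta_k)$ under the same law, and $\operatorname{osc}\log Z_1\le a$. Its logarithm therefore depends on $\theta$ only up to $O(\varrho^k)$. So $v_k$ converges uniformly to a limit $v$. Pass to the limit in
$$
e^{v_{k+1}(\theta)}\,\frac{Z_{k+1}(\theta^\circ)}{Z_k(\theta^\circ)}=\int e^{\ell(\theta,\theta')+v_k(\theta')}\,\mathfrak m(d\theta').
$$
Taking $\theta=\theta^\circ$ shows that the ratio on the left converges. By Cesàro averaging, $\Psi_\alpha$ exists and the limit of the ratio is $e^{\alpha\Psi_\alpha}$. For general $\theta$, we obtain Assumption 1(3) with $V=v/\alpha$ and $\eta=0$.

The derivative bounds pass to the limit, so $\Psi_\alpha$ and $V$ have bounded Lipschitz gradients in $h$. Also $\inf_\theta\mathcal F\le\Psi_\alpha\le\sup_\theta\mathcal F$, so $\Psi_\alpha$ is bounded above and $\mathcal F-\Psi_\alpha+V$ is bounded. This proves Assumption 1 after normalisation. The last assertion follows from Corollary 5. ∎

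## Appendix E. Proofs of the lower bounds

### E.1 Preliminaries

A gradient step is
$$
y_j\mapsto\tfrac12y_j+\tfrac14(y_{j-1}+y_{j+1}),\qquad y_0=g(h),\quad y_{D+1}=y_D .
$$
These are the transition probabilities of a lazy random walk reflected at $D$. Start the walk at $D$ and let $\tau$ be its hitting time of $0$. After unfolding, $\tau$ is the exit time of a lazy walk from $(0,2D+1)$. Optional stopping and the maximal Azuma–Hoeffding inequality give
$$
\tau\ge D,\qquad \mathbb E\tau=2D(D+1),\qquad \mathbb P(\tau\le j)\le2e^{-D^2/(2j)} .
$$
After $j$ steps, $y_D$ is an average of the initial coordinates and the inputs $g(h)$. The weights do not depend on $h$, and the inputs have total weight $\mathbb P(\tau\le j)$. Consequently,
$$
|y_D-\tilde y_D|\le2\,\mathbb P(\tau\le j) \tag{12}
$$
for any two runs of $j$ steps from the same $y$, whatever their hyperparameters.

The same representation shows that the $y$-part of $u_j-g$, and its first two $h$-derivatives, are bounded by $2\mathbb P(\tau>jK)$. These bounds sum to at most $2(1+\mathbb E\tau/K)$.

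Over one generation, the noise coordinates evolve by
$$
z_j\mapsto r_jz_j+a_jU,\qquad r_j=(1-c_j)^K\le\tfrac12,\qquad a_j=(1-r_j)/c_j .
$$
They contribute $\sum_j\beta_jz_j/(1-r_j)$ to $u$, and at most $2$ to the sums in Assumption 7. Their one-step oscillation in $u$ is at most $\sum_j|\beta_j|/c_j\le2$. Hence $\Phi=g$, $T\le C(1+\kappa/K)$ and $s\le2$.

### E.2 Proof of Theorem 13

Here $z=U$ after every generation. Use the process with $g\equiv0$ as the reference. In that process, the fitness values in successive generations are independent. Its maps from agents to parents are therefore independent across generations.

Two distinct agents choose the same parent with probability $\mathbb E\sum_iw_i^2\ge1/N$, where $(w_i)$ is the selection vector. So the probability that generation $t\ge j$ has more than one ancestor in generation $t-j$ is at most $Ne^{-j/N}$.

We compare the two processes on the space of histories of parent maps and hyperparameters. A history up to time $t$ determines the values $y_D^i$ for the problem $g$. The current noises $U^i$ are independent of that history and affect only the next parent map.

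Selection is unchanged if $y_D^1$ is subtracted from all fitness values. Shifting a uniform variable on an interval of length one by $x$ changes its law by at most $|x|$ in total variation. The two conditional laws of the next step therefore differ by at most
$$
1\wedge\sum_i|y_D^i-y_D^1| .
$$
If $t<j$, or if generation $t$ has a single ancestor at time $t-j$, then (12) bounds this by $4Ne^{-D^2/(2jK)}$. Couple the processes step by step until they first disagree, and average over the reference process. The total variation distance is at most
$$
nN\big(e^{-j/N}+4e^{-D^2/(2jK)}\big).
$$
Let $x=D/\sqrt{2NK}$. The theorem is trivial if $x<1$. Otherwise take $j=\lceil Nx\rceil\le2Nx$, which bounds the last display by $5nNe^{-x/2}$. ∎

### E.3 Proof of Theorem 14

The bound is trivial if $D<5K$, so assume $D\ge5K$. Set $k=\lceil D/K\rceil-1$, so that $kK<D$, and let $L=1+e^D$. Choose distinct $c_1,\dots,c_k\in[1/2,1)$. The Vandermonde matrix of the numbers $r_j$ is invertible. Hence there are $\beta$ and $\varepsilon'>0$ with $|\beta|_1\le\varepsilon$ and
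$$
\sum_j\beta_ja_jr_j^{\,i}=\varepsilon'L^i,\qquad 0\le i<k .
$$

*A reference process.* Each agent in generation $t\ge1$ has a sequence of noises $(U_1,\dots,U_t)$ along its ancestral line. In the reference process, rank the agents lexicographically by this sequence, oldest entry first, and apply truncation selection to that ranking. This process does not involve $g$. Let $\mathcal G$ be the event that the following two conditions hold in it.

1. In each generation $1\le t\le n$, the $N$ new noises differ pairwise by at least $1/(L-1)$.
2. Each generation $t$ with $k<t\le n$ has a single ancestor in generation $t-k$.

Drive the true process with the same noises, mutations and choices of ranks. We show by induction on $t$ that the two rankings agree on $\mathcal G$. At $t=0$ both are given by the indices.

Consider two agents in generation $t\ge1$, and let $t-j+1\ge1$ be the first positive generation in which their ancestral lines differ. By condition 2, $j\le k$. The lines had the same weights at time $t-j$, and $jK<D\le\tau$. So the two agents have the same $y_D$, by (12). Their fitness difference is therefore
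$$
\varepsilon'\sum_{i=0}^{j-1}L^i\big(U_{t-i}-\tilde U_{t-i}\big).
$$
By condition 1, the term with $i=j-1$ in the sum has absolute value at least $L^{j-1}/(L-1)$. This exceeds $\sum_{i<j-1}L^i$, so that term determines the sign. The rankings agree, and the two processes have the same hyperparameters on $\mathcal G$.

*Probability of $\mathcal G$.* Condition 1 fails with probability at most $nN^2e^{-D}$.

For condition 2, consider the best agent of a generation $t_0\ge1$ in the reference process. Its descendants outrank all other agents at every later time. Let $X_j$ be their number after $j$ generations, and put $N'=N/5$.

If $X_j\ge N'$, then $X_{j+1}=\min(X_j+N',N)$, so the family takes over within four more generations. If $X_j<N'$, none of its members is removed, and it gains a $\mathrm{Binomial}(N',X_j/N')$ number of copies. By the Paley–Zygmund inequality, the gain is at least $X_j/2$ with probability at least $1/8$. Thus $\mathbb E[X_j/X_{j+1}\mid X_j]\le23/24$ when $X_j<N'$, and
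$$
\mathbb P(X_j<N')\le N'\,\mathbb E\big[X_j^{-1}\mathbf 1_{\{X_j<N'\}}\big]\le N'e^{-j/24}.
$$
Take $j=k-4\ge D/K-5$ and sum over $t_0$. Condition 2 fails with probability at most $\frac14nNe^{-D/(24K)}$.

If the bound in the theorem is below $1$, then $N\le e^{D/24}$, and so $nN^2e^{-D}\le nNe^{-D/(24K)}$. Adding the two failure probabilities completes the proof. ∎
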